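# A NOTE ON THE SMALLEST ASYMPTOTIC VARIANCE OF DIFFUSIONS WITH RANDOMIZED DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin diffusion is accelerated by an equilibrium preserving drift which is drawn at random, once, and whose expected mean speed is at most $c$. We prove that the smallest expected asymptotic variance which can be guaranteed on the unit ball of $\mathcal L^2$ has exact order $c^{-(d+2)/(d+1)}$. This holds in dimension $d\ge3$ for every smooth positive target on a closed connected manifold, and on $\mathbb R^d$ under growth conditions on the potential. On the two-dimensional torus the order is $c^{-4/3}(\log c)^{-1/3}$. The lower bounds apply in particular to every deterministic drift. The drifts which attain them are random, with a law depending on $c$.

## INTRODUCTION

Adding an incompressible drift to a reversible diffusion can only lower the asymptotic variance of its time averages. The limit for large amplitude was identified by Hwang, Normand and Wu (2015) and by Duncan, Lelièvre and Pavliotis (2016) (see [8] and [5]). Franke, Hwang, Ouled Said and Pai (2021) showed that the variance tends to zero uniformly on the unit ball of $\mathcal L^2$ exactly when the drift has no nonconstant first integral in $H^1$ (see [7]). This is a counterpart of the criterion of Constantin et al. (2008) (see [4]). Their proof rests on Dini's theorem and gives no rate.

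We ask how fast such a uniform convergence can be. It turns out that for $d\ge3$ no drift of mean speed $c$ does better than $c^{-(d+2)/(d+1)}$. This remains true if the drift is designed for the given $c$ and chosen at random. Within this larger class the bound is attained on every closed connected manifold, and on $\mathbb R^d$ under growth conditions on the potential. The optimal variance is thus smaller, by a power of $c$, than the time $1/c$ needed to travel a unit distance. On tori of dimension $d\ge2$ we obtain the optimal order with drifts bounded by $c$, on every Sobolev ball of order $s\ge0$ other than $s=d/2$.

## 1. MATHEMATICAL SETTING

Let $d\ge2$, and let $M$ be a closed connected $d$-dimensional Riemannian manifold or $\mathbb R^d$. Let $U$ be smooth and such that $\pi=e^{-U}d\mathrm{vol}$ is a probability measure. A $\mathcal C^1$ vector field $b$ is called *admissible* if $\operatorname{div}(be^{-U})=0$. On $\mathbb R^d$ we also require the conditions of [7] and [8], with constants which may depend on $b$:

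(A1) $|b\cdot\nabla U|+|D^2U|\le\varepsilon|\nabla U|^2+C_\varepsilon$ for every $\varepsilon>0$;

(A2) $|b|\le C(1+|\nabla U|)$;

(A3) $|\nabla U(x)|\to\infty$ as $|x|\to\infty$.

We always suppose that $b=0$ is admissible.

Put $L=\Delta-\nabla U\cdot\nabla$ and $L_b=L+b\cdot\nabla$. Let $\mathcal H$ be the space of mean zero functions in $\mathcal L^2(\pi)$. On $\mathcal H$ the operator $-L$ has positive discrete spectrum, and we set $\|f\|_s=\|(-L)^{s/2}f\|$. Thus $\|f\|_1^2=\int|\nabla f|^2d\pi$, a notation which we keep for all $f\in H^1(\pi)$.

We use the following standard facts (see [8] and [7]). The measure $\pi$ is invariant for the diffusion $X$ generated by $L_b$, and we start $X$ from $\pi$. The inverse $G_b=(-L_b)^{-1}$ exists on $\mathcal H$, and its adjoint is $G_{-b}$. The asymptotic variance of $f\in\mathcal H$ is
$$\sigma_b^2(f)=2\operatorname{Re}\langle f,G_bf\rangle=2\|G_bf\|_1^2=2\|G_{-b}f\|_1^2. \tag{1}$$
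For complex $f$ this is the sum of the variances of the real and imaginary parts.

A *random drift* is an admissible field which is drawn once, independently of $X_0$ and of the Brownian motion. For $s\ge0$ we define
$$V_s(b)=\sup_{f\in\mathcal H,\ \|f\|_s\le1}\mathbb E\,\sigma_b^2(f),\qquad \mathcal V_s(c)=\inf\Big\{V_s(b):\ \mathbb E\int|b|\,d\pi\le c\Big\}.$$
For deterministic $b$, the number $V_0(cb)$ is the quantity studied in [7].

**Remark 1 :** For every admissible $b$ the semigroup on $\mathcal H$ decays at least at the rate of the spectral gap of $L$. By dominated convergence, $\mathbb E\,\sigma_b^2(f)$ is therefore the limit of $t$ times the mean square error of $t^{-1}\int_0^tf(X_r)dr$.

Sznitman and Widmayer (2026) showed that the criterion of [7] also governs the relaxation time of averages (see [13]). The closest quantitative results in the literature are of two kinds. For one given observable on the torus, Shaw, Thiffeault and Doering (2007) obtain lower bounds of order $c^{-2}$, with a constant depending on the observable. They also study uniform winds averaged over their direction (see [12]). In the other direction, when $b$ generates a contact Anosov flow and $\pi$ is the contact volume, integrating the semigroup estimate of Tao and Zworski gives $V_0(cb)\le C\log c/c$ (see [14]).

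The rates in this note are
$$r_s(c)=\begin{cases}c^{-4/3}(\log c)^{-1/3}&\text{if }(d,s)=(2,0),\\ c^{-(d+2+2s)/(d+1)}&\text{if }0\le s\le d/2\text{ and }(d,s)\ne(2,0),\\ c^{-2}&\text{if }s\ge d/2.\end{cases}$$
Theorem 2.3 gives the lower bound $r_s(c)$ in all cases. Theorem 2.9 matches it on tori for $s\neq d/2$. Theorem 2.12 matches it for $s=0$ and $d\ge3$ on general $M$, with a mild decay condition on $\mathbb R^d$.

**Remark 2 :** The exponent can be guessed as follows. Cut the space into cells of size $1/K$. At speed $c$ a cell is crossed in time $1/(cK)$, and a tour of all cells takes time $K^{d-1}/c$. The noise moves the particle to another cell in time $K^{-2}$. Equating the last two times gives $K^{d+1}=c$, and then $1/(cK)=c^{-(d+2)/(d+1)}$.

Below, $c$ is large. The positive constants $C$ and $\kappa$ may depend on $M$, $U$, $s$ and on fixed auxiliary choices, but not on $b$, $c$, $K$ or $f$. We write $\mathrm e(t)=\exp(2\pi it)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, where $\pi$ is the number.

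## 2. MAIN RESULTS

### 2.1. The case of arbitrary drift vector fields

Fix a coordinate cube $D\subset M$, identified with $[0,1]^d$, on which $\pi=\rho\,dx$. Put $D_0=[\frac13,\frac23]^d$ and $D_1=[\frac14,\frac34]^d$. Choose $\chi\in\mathcal C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $D_1$. For $k\in\mathbb Z^d$ set
$$e_k(x)=\chi(x)\,\mathrm e(k\cdot x),\qquad f_k=e_k-\int e_k\,d\pi,\qquad\langle k\rangle=1+|k|_\infty,$$
and let $\Lambda_K=\{k:|k|_\infty<K\}$.

The first lemma uses the fact that $b$ and $-b$ give the same variance.

**Lemma 2.1.** *For every admissible $b$ and every $K$,*
$$\sum_{k\in\Lambda_K}\int_{D_1}|G_bf_k|^2d\pi\le C\sum_{k\in\Lambda_K}\frac{\sigma_b^2(f_k)}{\langle k\rangle^2}.$$

*Proof.* For $g\in\mathcal H\cap H^1(\pi)$, the numbers $\langle f_l,g\rangle$ are the Fourier coefficients of $\chi\rho g$. Parseval's identity and the Poincaré inequality give
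$$\int_{D_1}|g|^2d\pi\le C\sum_l|\langle f_l,g\rangle|^2,\qquad\sum_l\langle l\rangle^2|\langle f_l,g\rangle|^2\le C\|g\|_1^2 .$$
Let $a_{lk}=|\langle f_l,G_bf_k\rangle|^2=|\langle f_k,G_{-b}f_l\rangle|^2$. By (1),
$$\sum_l\langle l\rangle^2a_{lk}\le C\sigma_b^2(f_k),\qquad\sum_k\langle k\rangle^2a_{lk}\le C\sigma_b^2(f_l). \tag{2}$$
It remains to bound $\sum_{k\in\Lambda_K}\sum_la_{lk}$. For the terms with $\langle l\rangle\ge\langle k\rangle$, sum over $l$ and use the first inequality in (2). The other terms have $l\in\Lambda_K$; for them, sum over $k$ and use the second. $\square$

Next we show that a path of limited speed cannot be too evenly distributed. The use of the Fejér kernel for this purpose comes from discrepancy theory (see [10]).

**Proposition 2.2.** *There is a constant $K_0$ with the following property. Let $K$ be an integer with $K_0\le K\le c$, and let $T=K^{d-1}/c$. Every random drift with $\mathbb E\int_D|b|\,d\pi\le c$ satisfies*
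$$\sum_{k\in\Lambda_K}\big(T+\langle k\rangle^{-2}\big)\,\mathbb E\,\sigma_b^2(f_k)\ge\kappa T^2 .$$

*Proof.* Let $\tau=\eta/(cK)$ with $0<\eta<1$, and let $K\ge4$. Call an integer $i\ge0$ *good* if $X_{i\tau}\in D_0$ and $|X_t-X_{i\tau}|_\infty\le1/(4K)$ for $i\tau\le t\le(i+1)\tau$. During such an interval the path stays in $D_1$.

Apply Itô's formula to $h(x)=\chi(x)x$. By stationarity, Doob's inequality and $K\le c$,
$$\mathbb E\sup_{t\le\tau}|h(X_t)-h(X_0)|\le C(c\tau+\sqrt\tau)\le C\sqrt\eta/K .$$
Since paths are continuous, we can fix $\eta$ so that each $i$ is good with probability at least $p=\pi(D_0)/2$. Let $\mathcal G$ be the set of good $i<N$, where $N\ge2/p$ will be chosen below.

The Fejér kernel
$$F(x)=\sum_{k\in\Lambda_K}\prod_{a=1}^d\Big(1-\frac{|k_a|}K\Big)\mathrm e(k\cdot x)$$
is nonnegative, and $F(x)\ge\kappa K^d$ for $|x|_\infty\le1/(2K)$. Hence, for $i<j$,
$$\sum_{k\in\Lambda_K}\Big|\int_{i\tau}^{j\tau}e_k(X_t)dt\Big|^2\ge\iint_{[i\tau,j\tau]^2}\chi(X_t)\chi(X_{t'})F(X_t-X_{t'})\,dt\,dt'\ge\kappa K^d\tau^2\,|\mathcal G\cap[i,j)| .$$

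Put $I_k(i,j)=\int_{i\tau}^{j\tau}f_k(X_t)dt$ and
$$\Sigma=\mathbb E\sum_{i<j,\ i,j\in\mathcal G}\ \sum_{k\in\Lambda_K}|I_k(i,j)|^2 .$$
The sum of $|\mathcal G\cap[i,j)|$ over these pairs equals $(|\mathcal G|^3-|\mathcal G|)/6$. By Jensen's inequality its expectation is at least $(pN)^3/8$. Moreover $\sum_k|\int e_kd\pi|^2\le C$ by Parseval's identity. Using $|A-B|^2\ge|A|^2/2-|B|^2$, we get
$$\Sigma\ge(\kappa K^d-CN)N^3\tau^2 .$$
Take $N=\lfloor\eta'K^d\rfloor$ with a small constant $\eta'$, which is allowed for large $K_0$. Then $\Sigma\ge N^4\tau^2$ and $N\tau\asymp T$.

On the other hand, with $g_k=G_bf_k$, the quantity $I_k(i,j)-g_k(X_{i\tau})+g_k(X_{j\tau})$ is a martingale increment. Given $b$, its second moment is $(j-i)\tau\sigma_b^2(f_k)$. Since $X_{i\tau}\in D_1$ for good $i$,
$$\Sigma\le N^2\sum_{k\in\Lambda_K}\mathbb E\Big(6\int_{D_1}|g_k|^2d\pi+3N\tau\,\sigma_b^2(f_k)\Big).$$
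Comparing the two bounds on $\Sigma$ and applying Lemma 2.1 gives the claim. $\square$

**Theorem 2.3.** *Let $d\ge2$ and $s\ge0$. For large $c$, every random drift with $\mathbb E\int_D|b|\,d\pi\le c$ satisfies $V_s(b)\ge\kappa\,r_s(c)$. In particular $\mathcal V_s(c)\ge\kappa\,r_s(c)$.*

*Proof.* We have $\|L^jf_k\|\le C_j\langle k\rangle^{2j}$ for all integers $j\ge0$. By interpolation $\|f_k\|_s\le C\langle k\rangle^s$. Proposition 2.2 then gives
$$T^2\le CV_s(b)\Big(TK^{d+2s}+\sum_{k\in\Lambda_K}\langle k\rangle^{2s-2}\Big).$$
If $(d,s)\ne(2,0)$, the last sum is at most $CK^{d+2s-2}$, so
$$V_s(b)\ge\kappa\min\big(K^{-1-2s}c^{-1},\,K^{d-2s}c^{-2}\big).$$
Choose $K\asymp c^{1/(d+1)}$ if $s<d/2$, and a constant $K$ otherwise. If $(d,s)=(2,0)$, the sum is at most $C\log K$, so
$$V_0(b)\ge\kappa\min\Big(\frac1{cK},\frac{K^2}{c^2\log K}\Big).$$
In this case choose $K\asymp(c\log c)^{1/3}$. $\square$

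Only the speed inside one cube enters this bound. For a deterministic field it limits the speed of convergence in Theorems 2.4 and 2.9 of [7].

**Corollary 2.4.** *For $d\ge2$ and every admissible $b$,*
$$\liminf_{|c|\to\infty}\ \frac1{r_0(|c|)}\sup_{\|f\|\le1}\sigma_{cb}^2(f)>0 .$$

### 2.2. The case of bounded drift on the torus

All our upper bounds use one half of a known variational principle (see [6]).

**Lemma 2.5.** *On any of the spaces $M$, let $b$ be bounded and admissible. For real $f\in\mathcal H$ and $u\in H^1(\pi)$,*
$$\sigma_b^2(f)\le2\|u\|_1^2+2\|f+b\cdot\nabla u\|_{-1}^2 .$$

*Proof.* Let $g=G_bf$ and $h=f+b\cdot\nabla u$. The operator $b\cdot\nabla$ is antisymmetric and $b\cdot\nabla g=-f-Lg$. Therefore
$$\|g\|_1^2=\langle f,g\rangle=\langle h,g-u\rangle+\langle u,g\rangle_1\le\tfrac12\|h\|_{-1}^2+\tfrac12\|g\|_1^2+\tfrac12\|u\|_1^2 .$$
Now use (1). $\square$

For the rest of this subsection $M=\mathbb R^d/\mathbb Z^d$, with any metric, and $\pi=\rho\,dx$. For $\omega\in\mathbb R^d$ and $k\ne0$ put
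$$\mu_k=\min\Big(\frac1{|k|^2},\frac{|k|^2}{c^2(k\cdot\omega)^2}\Big).$$

**Lemma 2.6.** *Let $|\omega|\le d$, and let $\Psi$ be a smooth diffeomorphism of the torus with $\|D\Psi-I\|\le1/2$. The field*
$$b=c\,\rho^{-1}\det(D\Psi)\,(D\Psi)^{-1}\omega$$
*is admissible and satisfies $|b|\le Cc$. If $F$ is the Lebesgue density of the image of $f\pi$ under $\Psi$, then*
$$\sigma_b^2(f)\le C\sum_{k\ne0}\mu_k|\hat F(k)|^2 .$$

*Proof.* Admissibility is Piola's identity. For $u=v\circ\Psi$, a change of variables gives
$$\langle f+b\cdot\nabla u,\,g\circ\Psi\rangle=\int(F+c\,\omega\cdot\nabla v)\,g\,dx .$$
Choose $v$ so that $c\,\omega\cdot\nabla v$ cancels exactly those Fourier modes of $F$ for which $c|k\cdot\omega|\ge|k|^2$. The norm $\|g\circ\Psi\|_1$ is uniformly equivalent to the flat norm $\|\nabla g\|_{L^2}$, so Lemma 2.5 gives the bound. $\square$

We first draw $\omega$ at random among the directions without small divisors. This is the idea behind Bakhvalov's randomized lattice rules (see [1] and [9]).

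**Proposition 2.7.** *Let $1\le K\le\infty$, and suppose that $Z=\sum_{0<|k|\le K}|k|^{-2s}$ is finite. There is a smooth random drift with $|b|\le Cc$ and*
$$V_s(b)\le C\big(Zc^{-2}+K^{-1-2s}c^{-1}\big).$$

*Proof.* The set of $\omega\in[0,1]^d$ with $|k\cdot\omega|\le t$ has measure at most $Ct/|k|$. Put $\theta_k=\eta|k|^{1-2s}/Z$. For a small constant $\eta$, the set
$$\{\omega\in[0,1]^d:\ |k\cdot\omega|\ge\theta_k\text{ for }0<|k|\le K\}$$
has measure at least $1/2$. Let $\omega$ be uniform on it. For every $\theta>0$,
$$\mathbb E\max(|k\cdot\omega|,\theta)^{-2}=\int_\theta^\infty2t^{-3}\,\mathbb P(|k\cdot\omega|\le t)\,dt\le\frac C{|k|\theta}.$$
With $\theta=\theta_k$ we obtain $\mathbb E\mu_k\le CZ|k|^{2s}c^{-2}$ for $|k|\le K$. With $\theta=|k|^2/c$ we obtain $\mathbb E\mu_k\le C/(c|k|)$ for all $k$. Apply Lemma 2.6 with $\Psi=\mathrm{id}$, and note that $\sum|k|^{2s}|\widehat{\rho f}(k)|^2\le C\|f\|_s^2$. $\square$

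To gain the logarithm in dimension two, we take $\omega$ close to a rational direction of random height and bend the streamlines at random.

**Proposition 2.8.** *For $d=2$ and large $c$ there is a smooth random drift with $|b|\le Cc$ and $V_0(b)\le Cc^{-4/3}(\log c)^{-1/3}$.*

*Proof.* Let $A$ be a large fixed integer, and let $K\asymp(c\log c)^{1/3}$ be a multiple of $A$. We have to reach the bound $C/(cK)\asymp K^2/(c^2\log K)$.

Draw a primitive vector $p\in\mathbb Z^2$ with $|p|\le K^{1/3}$, with probability proportional to $|p|^{-2}$. Primitive vectors have positive density, so this probability is at most $C/(|p|^2\log K)$. Set
$$\omega=\frac{p^\perp}{|p|}+\frac p{K|p|^2}.$$
For $k\ne0$ write $m=k\cdot p^\perp\in\mathbb Z$ and $\xi=k\cdot p/(K|p|)$. Then
$$k\cdot\omega=\frac{m+\xi}{|p|},\qquad|p|^2|k|^2=m^2+K^2|p|^2\xi^2. \tag{3}$$

Fix $\zeta\in\mathcal C_c^\infty((-1,2)^2)$ equal to one on $[0,1]^2$. Independently of $p$, let $\vartheta_\nu$ be independent uniform variables on $[0,1]$, indexed by $\nu\in\mathbb Z^2$ modulo $K/A$. Let $h$ be smooth, $1$-periodic, $2$-Lipschitz and within $1/c$ of $2\operatorname{dist}(\cdot,\mathbb Z)$. Define
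$$\Theta(x)=h\Big(\sum_{\nu\in\mathbb Z^2}\zeta(Kx/A-\nu)\,\vartheta_\nu\Big),\qquad\Psi(x)=x+\frac{\Theta(x)\,p}{K|p|}.$$
For large $A$ we have $\|D\Psi-I\|\le1/2$, and we use the drift of Lemma 2.6. Given $p$, we split $\hat F(k)$ into its mean and its fluctuation.

*The mean.* At every $x$ the argument of $h$ is uniform modulo one. Hence the conditional mean of $\hat F(k)$ is $\phi(\xi)\widehat{\rho f}(k)$, with $|\phi(\xi)|\le|\operatorname{sinc}\xi|+C|\xi|/c$. From (3), $|m|\le|\xi|+|m+\xi|$ and $\xi^2\mu_k\le1$, we get
$$|\phi(\xi)|^2\mu_k\le Cc^{-2}\big(1+K^2|p|^2\operatorname{sinc}^2(m+\xi)\big).$$
The average over $p$ is thus at most $CK^2/(c^2\log K)$, provided that
$$\sum_p\operatorname{sinc}^2(m+\xi)\le C\qquad\text{for every }k\ne0. \tag{4}$$

Suppose first that $|k|\le K/2$, and let $k'$ be a primitive vector parallel to $k$. At most two vectors $p$ have $m=0$. Every other term is at most
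$$\frac{4\xi^2}{m^2}\le\frac{4|k'|^2}{K^2(k'\cdot p^\perp)^2}.$$
Each value of $k'\cdot p^\perp$ occurs at most $1+2K^{1/3}/|k'|$ times, and (4) follows.

Suppose now that $|k|>K/2$. The angle between $\omega$ and $p^\perp$ is at most $1/K$, while distinct lines $\mathbb Rp$ make angles of at least $K^{-2/3}$. So distinct pairs $\pm p$ give lines $\mathbb R\omega$ at angles of at least $1/K$. Since $|m+\xi|\ge|k\cdot\omega|$ and $|\omega|\ge1$, at most $C(1+t)$ vectors $p$ satisfy $|m+\xi|\le t$. This again gives (4).

*The fluctuation.* Fix $p$. We claim that every square $\mathcal Q$ of side $K/4$ satisfies
$$\sum_{k\in\mathcal Q\setminus\{0\}}\mu_k\le CK/c . \tag{5}$$
For $0<|k|\le K/2$, formula (3) gives
$$|k\cdot\omega|\ge\frac1K,\qquad\mu_k\le\frac{K^2|p|^2}{c^2\max(1,m^2)}.$$
Each value of $m$ occurs for at most $2K/|p|$ such $k$. Together they contribute at most $C|p|K^3/c^2\le CK/c$.

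The remaining $k\in\mathcal Q$ satisfy $R\le|k|\le2R$ for some $R\ge K/2$. Their differences have length at most $K/2$, so their values $k\cdot\omega$ are $1/K$-separated. They contribute at most
$$2R^{-2}+K\int_{\mathbb R}\min\Big(\frac1{R^2},\frac{4R^2}{c^2t^2}\Big)dt\le CK/c .$$
This proves (5).

Cut the torus into squares of side $1/K$, split $f$ accordingly, and write $F=\sum_aF_a$. Each $F_a$ is supported in a disc of radius $C/K$ and is independent of all but $C$ of the others. Also $\sum_a\|F_a\|_{L^2}^2\le C\|f\|^2$. Hence $\operatorname{Var}\hat F(k)\le C\sum_a\mathbb E|\hat F_a(k)|^2$. For a tiling of the frequency plane by squares $\mathcal Q$, the Plancherel–Pólya inequality states that
$$\sum_{\mathcal Q}\sup_{\mathcal Q}|\hat F_a|^2\le CK^{-2}\|F_a\|_{L^2}^2 .$$
With (5) this yields $\sum_k\mu_k\operatorname{Var}\hat F(k)\le C\|f\|^2/(cK)$. $\square$

**Theorem 2.9.** *Let $M$ be a torus of dimension $d\ge2$, and let $s\ge0$ with $s\ne d/2$. Then $\mathcal V_s(c)\asymp r_s(c)$ as $c\to\infty$. This order is attained by smooth random drifts with $|b|\le c$ everywhere. For $s=d/2$ one has $\kappa c^{-2}\le\mathcal V_s(c)\le Cc^{-2}\log c$.*

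*Proof.* The lower bounds are Theorem 2.3. For $(d,s)=(2,0)$ use Proposition 2.8. Otherwise use Proposition 2.7, with $K=c^{1/(d+1)}$ if $s\le d/2$ and $K=\infty$ if $s>d/2$. Finally replace $c$ by $c/C$. $\square$

**Remark 3 :** At the price of a logarithm, the law on the torus need not depend on $c$. In Proposition 2.7 take $\theta_k=\eta|k|^{1-d}\log^{-2}(1+|k|)$ for all $k\ne0$. Then
$$\mathbb E\mu_k\le C\min\big(c^{-2}|k|^d\log^2(1+|k|),\,(c|k|)^{-1}\big).$$
The single random field $b=\omega/\rho$ thus satisfies $V_0(cb)\le Cc^{-(d+2)/(d+1)}(\log c)^{2/(d+1)}$ for all large $c$.

### 2.3. The case of general state spaces of dimension $d\ge3$

Translations are no longer available, and we build the drift from closed tubes. A *loop* is a tuple $\mathbf x=(x_1,\dots,x_m)$ of $m\ge2$ points of $M$, indexed modulo $m$. Its length is $\ell(\mathbf x)=\sum_i\operatorname{dist}(x_i,x_{i+1})$.

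The next lemma shows that a smooth drift can imitate jumps along loops. It uses the critical scaling of Cioranescu and Murat (see [3]). Thin fibers were used to create nonlocal interactions for symmetric diffusions by Camar-Eddine and Seppecher (see [2]).

**Lemma 2.10.** *Let $d\ge3$. Let $q$ be a finite measure on loops with a bounded number of points, such that $\int\sum_i\delta_{x_i}dq$ has a bounded density of compact support. There are smooth admissible fields $b_N$ of compact support with*
$$\limsup_N\int|b_N|\,d\pi\le C\int\ell\,dq$$
*and with the following property. For real $u\in H^1(\pi)$ and $w_i=w_i(\mathbf x)\in L^2(q)$, indexed modulo $m$, define $S$ and $\mathcal E$ by*
$$S\pi=\int\sum_i(w_i-w_{i-1})\,\delta_{x_i}\,dq,$$
$$\mathcal E=\|u\|_1^2+\int\sum_i\big(|w_i-u(x_i)|^2+|w_{i-1}-u(x_i)|^2\big)dq .$$
*Then every real $f\in\mathcal H$ satisfies*
$$\limsup_N\sigma_{b_N}^2(f)\le C\big(\mathcal E+\|f+S\|_{-1}^2\big).$$
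*The constant $C$ depends only on $d$.*

*Proof.* By the bound on the density, $\mathcal E$ and $S\in\mathcal H$ depend continuously on $(u,w)$. The fields $b_N$ will depend only on $q$. So we may take $u$ smooth with compact support and the $w_i$ continuous.

*Discretization.* There are finite sets $\mathcal X_N$ of loops such that $N^{-1}\sum_{\mathbf x\in\mathcal X_N}\delta_{\mathbf x}\to q$ weakly, and such that the balls of radius $\delta=\kappa_qN^{-1/d}$ around all their points are disjoint. To see this, cut a bounded neighborhood of the support into small sets $A_a$ with null boundaries. Put $\lfloor Nq(A_{a_1}\times\dots\times A_{a_m})\rfloor$ loops in each product. The set $A_a$ receives at most $C_qN\operatorname{vol}(A_a)$ points, which for large $N$ can be spread as required. Then refine the partition slowly with $N$.

To each of these points $x_i$ assign the radius $\varepsilon_i$ given by
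$$e^{-U(x_i)}\varepsilon_i^{d-2}=1/N .$$
Note that $\varepsilon_i=o(\delta)$ uniformly.

*The drift.* For each loop choose a smooth closed curve through its points, in their order. It crosses the ball $B(x_i,5\varepsilon_i)$ of each of its own points along a geodesic diameter, and otherwise avoids all these balls. Detours around the balls cost a bounded factor, so its length can be kept below $C(\ell(\mathbf x)+\sum_i\varepsilon_i)$. Since $d\ge3$, the curves can be made embedded and disjoint.

Along a curve use Fermi coordinates $(t,z)$, $z\in\mathbb R^{d-1}$, with $x_i$ at $t=t_i$. Choose a smooth radius $R(t)$ which equals $\varepsilon_i$ for $|t-t_i|\le\varepsilon_i$. Let it equal a very small number $\varepsilon'$ outside the intervals $|t-t_i|\le2\varepsilon_i$, and let it be monotone in between. Let $\psi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{d-1}$. Define $b_N$ on the tube $|z|\le R(t)$ by
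$$b_N\,d\pi=\frac1N\,R^{1-d}\,\psi(z/R)\Big(\partial_t+\frac{R'}R\,z\cdot\partial_z\Big)dt\,dz,$$
and let $b_N=0$ off the tubes. This expression is divergence free. It is invariant under orthogonal changes of $z$, so it closes up along the curve. Each tube contributes at most $CN^{-1}\int(1+|R'|)dt$ to $\int|b_N|d\pi$, which gives the first assertion.

*The test function.* Along a curve let $W(t)=w_i$ on $[t_i+\varepsilon_i,\,t_{i+1}-\varepsilon_{i+1}]$, and interpolate linearly in between. Set $u_N=u+\sum\varphi\,(W-u)$, where the sum is over the curves and $\varphi$ is the maximum of the following cutoffs:

- For each $i$, a cutoff equal to one on $\{|t-t_i|\le2\varepsilon_i,\ |z|\le\varepsilon_i\}$. It is supported in $\{|t-t_i|\le3\varepsilon_i,\ |z|\le2\varepsilon_i\}$ and has gradient at most $C/\varepsilon_i$.
- The logarithmic cutoff equal to one for $|z|\le\varepsilon'$ and to zero for $|z|\ge\sqrt{\varepsilon'}$.

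Since $d\ge3$, the $H^1$ norm of the logarithmic cutoff tends to zero with $\varepsilon'$. Fix $\varepsilon'$ so that the squares of these norms add up to at most $1/N$, and so that different curves have disjoint cutoffs. By the choice of $\varepsilon_i$,
$$\|u_N-u\|_1^2\le\frac CN\sum_{\mathbf x,i}\big(|w_i-u(x_i)|^2+|w_{i-1}-u(x_i)|^2\big)+o(1).$$
Thus $\limsup\|u_N\|_1^2\le C\mathcal E$.

On the tubes $u_N=W$. Hence
$$(b_N\cdot\nabla u_N)\,\pi=\frac1N\sum_{\mathbf x,i}(w_i-w_{i-1})\,\nu_i,$$
where $\nu_i$ is a probability measure on $B(x_i,2\varepsilon_i)$ with volume density at most $C\varepsilon_i^{-d}$. Let $\nu_i'$ be the normalized volume on $B(x_i,\delta)$. Hölder's inequality and the Sobolev–Poincaré inequality give
$$|\nu_i(g)-\nu_i'(g)|^2\le C\varepsilon_i^{2-d}\int_{B(x_i,\delta)}|\nabla g|^2d\mathrm{vol}\le CN\int_{B(x_i,\delta)}|\nabla g|^2d\pi .$$
These balls are disjoint. Replacing each $\nu_i$ by $\nu_i'$ therefore causes an error whose squared $\|\cdot\|_{-1}$ norm is at most
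$$\frac CN\sum_{\mathbf x,i}|w_i-w_{i-1}|^2\le C\mathcal E+o(1).$$
After the replacement the densities have mean zero, are uniformly bounded, and converge weakly to $S$. Since the spectrum of $L$ is discrete, they converge in $\|\cdot\|_{-1}$. Lemma 2.5 now gives the result. $\square$

We also need a tour of a grid which has short steps and small partial sums. We combine a reversal of digits with Owen's scrambling (see [11]).

**Lemma 2.11.** *Let $d\ge3$ and $K=4^m$. There is a random numbering $P_0,\dots,P_{K^d-1}$ of the subcubes of side $1/K$ of $[0,1]^d$ such that:*

*i) for each subcube, the expected diameter of its union with its cyclic successor, or with its predecessor, is at most $C/K$;*

*ii) for every $t$ and every Hilbert space valued function $h$ with $\sum_Ph(P)=0$,*
$$\mathbb E\Big\|\sum_{i<t}h(P_i)\Big\|^2\le4^d\sum_P\|h(P)\|^2 .$$

*Proof.* Put $\beta=2^d$. Each $4$-adic cube has $\beta^2$ children. Name them by the pairs in $\{0,\dots,\beta-1\}^2$, uniformly at random and independently for each parent. A subcube then has an address $(p_1,q_1),\dots,(p_m,q_m)$. Give it the number whose digits in base $\beta$ are
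$$q_m\cdots q_1\,p_1\cdots p_m .$$

The number of a given subcube is uniform. The subcube shares its ancestor of level $l$ with its successor unless $p_{l+1}=\dots=p_m=\beta-1$. The expected diameter in i) is therefore at most $C\sum_{l\le m}\beta^{l-m}4^{-l}$. This is at most $C/K$ because $\beta>4$. The predecessor is treated in the same way.

For ii), write the orthogonal decomposition $h=\sum_Ah_A$ over the $4$-adic cubes $A$ of level less than $m$. Here $h_A$ is supported in $A$, is constant on its children and has sum zero. Let the children of $A$ have level $l$, and put $Z_A=\sum_{i<t}h_A(P_i)$.

Every run of $\beta^{m+l}$ consecutive numbers contains exactly $\beta^{m-l}$ subcubes of each child, so complete runs contribute nothing to $Z_A$. A child contains $\beta^{2(m-l)}$ subcubes. The Cauchy–Schwarz inequality then gives
$$\|Z_A\|^2\le\beta^2\sum_P\|h_A(P)\|^2 .$$
Finally, $Z_A$ depends only on the namings at $A$ and at its ancestors, and it has mean zero over the naming at $A$. Hence the $Z_A$ are orthogonal, and ii) follows. $\square$

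In the construction below, every point carries a random label, and one loop runs through all points with a given label. The loops near the cell walls are traversed very fast. This makes the test function vanish on the walls, so that neighboring cells may be far apart on the tour.

**Theorem 2.12.** *Let $d\ge3$. Suppose that $M$ is closed, or that $M=\mathbb R^d$ with $U$ as in Section 1 and $e^{-U(x)}\le C(1+|x|)^{-2d}$. Then*
$$\mathcal V_0(c)\asymp c^{-(d+2)/(d+1)}\qquad\text{as }c\to\infty .$$
*This order is attained by smooth random drifts of compact support.*

*Proof.* The lower bound is Theorem 2.3. For the upper bound it suffices to find, for each large $K=4^m$, a random drift with
$$\mathbb E\int|b|\,d\pi\le CK^{d+1},\qquad V_0(b)\le CK^{-d-2}. \tag{6}$$

If $M$ is closed, put $\hat M=M$ and $\Omega=1$. If $M=\mathbb R^d$, let $\hat M=M\cup\{\infty\}$ be the round sphere, through stereographic projection, and put $\Omega=1+|x|^2$. Write $\hat d$ and $\hat v$ for the distance and the volume of $\hat M$. In both cases
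$$\pi\le C\hat v,\qquad\hat d\le C\operatorname{dist},\qquad\operatorname{dist}(x,x')\le\hat d(x,x')\big(\Omega(x)+\Omega(x')\big). \tag{7}$$
Moreover $\int\Omega\,d\hat v<\infty$, because $d\ge3$.

An exponential map provides a Lipschitz surjection $\Xi:[0,1]^d\to\hat M$. On the sphere we base it at a point of the equator. Then $\infty$ is a regular value, so $\Omega\circ\Xi$ is integrable.

*Step 1: cells and labels.* In this step distances refer to $\hat d$. Fix a smooth triangulation of $\hat M$, with $\infty$ as a vertex in the second case. Send the vertices to points of $\mathbb R^d$ in general position and extend affinely. The resulting map $\iota:\hat M\to\mathbb R^d$ is bi-Lipschitz on each simplex.

Let $\vartheta_\nu$, $\nu\in\mathbb Z^d$, be independent, each a sum of two independent uniform vectors in $[0,1]^d$. With $\zeta\in\mathcal C_c^\infty(\mathbb R^d)$ equal to one on $[0,1]^d$, put
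$$\Theta(z)=\sum_\nu\zeta(z/A-\nu)\,\vartheta_\nu,\qquad Y(x)=K\iota(x)+\Theta(K\iota(x)).$$
Fix $A$ so large that $\Theta$ is $\frac12$-Lipschitz. At each $z$, the vector $\Theta(z)$ is one $\vartheta_\nu$ plus an independent bounded term. So $Y(x)$ has a density $p_x$ which is bounded and Lipschitz uniformly in $x$, and
$$\sum_{z\in\mathbb Z^d}p_x(z+y)=1\qquad\text{for all }y. \tag{8}$$
The *label* $y(x)\in[0,1)^d$ is the fractional part of $Y(x)$.

Fix a constant $R_0$ so that, for all outcomes and all $z\in\mathbb Z^d$, the open set $\{|K\iota-z|<R_0\}$ contains $Y^{-1}(z+[0,1]^d)$. Call each component $O$ of this open set a *box*, and write $z_O=z$. Boxes are deterministic. They have diameter at most $C/K$, and a ball of radius $1/K$ meets at most $C$ of them. The *pieces* $O\cap Y^{-1}(z_O+[0,1)^d)$ partition $\hat M$.

A box is *full* if it lies in the interior of one simplex. The label then maps its piece bijectively onto $[0,1)^d$. Every point is within $C/K$ of a full box. Attach each other box to a nearest full box, and let $Q_1,\dots,Q_n$ be the resulting unions of pieces, called *cells*.

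We have $n\asymp K^d$. Each cell has diameter at most $C/K$ and contains at most $C$ points with a given label. It contains exactly one full piece $Q_j^0$, which is relatively compact in $M$. Let $x_j(y)$ be the point of $Q_j^0$ with label $y$.

Off the faces of the triangulation, $Y$ is a local coordinate in which $\hat v$ has density of order $K^{-d}$. The density $J$ of $\pi$ in this coordinate satisfies $J\le CK^{-d}$. We discard the null set of labels which occur on the faces.

If $v_1,\dots,v_n\in H_0^1((0,1)^d)$, then the function $u$ equal to $v_j(y(x))$ on $Q_j$ lies in $H^1(\pi)$, and
$$\|u\|_1^2\le CK^{2-d}\sum_j\|\nabla v_j\|^2. \tag{9}$$
Indeed, for smooth $v$ of compact support the function $1_O\,v(Y-z_O)$ is Lipschitz. Then (9) follows from (7), a change of variables and density. Here and below, norms of functions of $y$ refer to Lebesgue measure on the unit cube.

*Step 2: the loops.* Assign to each cell a subcube $P$ such that $\Xi(P)$ meets its full box. Each $P$ receives at most $C$ cells. Order the cells by the numbering of Lemma 2.11, drawn independently of $\Theta$, with ties broken in a fixed way. From now on $Q_t$, $t\in\mathbb Z/n\mathbb Z$, denotes the $t$-th cell in this order.

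Put
$$\alpha(y)=\prod_{i=1}^d\big(y_i(1-y_i)\big)^{2/3}.$$
Then $1/\alpha$ is integrable. Also $|\partial_i\alpha|$ is bounded by a square integrable function of $y_i$ alone. The embedding $H^1(0,1)\subset L^\infty$, applied in each variable, shows that for Lipschitz $W$
$$\alpha W\in H_0^1,\qquad\|\nabla(\alpha W)\|\le C\|W\|_{H^1}. \tag{10}$$
Let $\Gamma$ be the Neumann heat operator of the unit cube at time $1/n$, with kernel $\Gamma(y,y')$. The measure $q$ has two parts:

- The *long loop* with label $y$ runs through all points with that label, cell by cell, ending in each cell $Q_t$ at $x_t(y)$. Its weight is $K^2\,dy/\alpha(y)$.
- For each $t$, the *short loops* $(x_t(y),x_t(y'))$ have weight $K^2\,\Gamma(y,y')\,dy\,dy'$.

To bound the lengths, choose points $a_P\in\Xi(P)\cap M$ with $\sum_P\Omega(a_P)\le CK^d$. By (7) and Lemma 2.11 i), the closed polygon through the $a_P$ has expected length at most $CK^{d-1}$. By the triangle inequality, a long loop exceeds this polygon in length by at most
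$$CK^{d-1}+\frac CK\sum_{x:\,y(x)=y}\Omega(x).$$
The integral of the last sum against $dy/\alpha(y)$ is at most $CK^d\int\Omega(x)\,\alpha(y(x))^{-1}d\hat v$. This has expectation at most $CK^d$, because $y(x)$ is uniform. A short loop has length at most $CK^{-1}(\Omega(x_t(y))+\Omega(x_t(y')))$. Altogether,
$$\mathbb E\int\ell\,dq\le CK^{d+1}. \tag{11}$$

*Step 3: an equation along the tour.* Let $f\in\mathcal H$ be real with $\|f\|\le1$. Define
$$F_j(y)=\sum_{x\in Q_j,\ y(x)=y}f(x)J(x),$$
and let $F_j^+$ be the same sum with $|f|$ in place of $f$. Then
$$\sum_j\|F_j^+\|^2\le CK^{-d}. \tag{12}$$
The mean of $F_j$ over $\Theta$ is
$$\bar F_j(y)=\sum_O\int_Of(x)\,p_x(z_O+y)\,d\pi(x),$$
where $O$ runs over the boxes of the cell. Since $p_x$ is bounded and Lipschitz and $\pi(O)\le CK^{-d}$, we have $\sum_j\|\bar F_j\|_{H^1}^2\le CK^{-d}$. By (8), $\sum_j\bar F_j=\int f\,d\pi=0$. Apply Lemma 2.11 ii) in $H^1$, with $h(P)$ the sum of the $\bar F_j$ assigned to $P$. This gives
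$$\mathbb E\sum_{t=1}^n\Big\|\sum_{i=1}^t\bar F_i\Big\|_{H^1}^2\le C. \tag{13}$$

The functions $\tilde F_j=F_j-\bar F_j$ are centered. Each is independent of all but $C$ of the others, and $\sum_j\int\tilde F_j\,dy=0$. We solve the periodic recursion
$$Z_t=\Gamma Z_{t-1}+\tilde F_t$$
in the Neumann eigenbasis. Consider one mode, with eigenvalue $\lambda$, and keep the same letters for the coefficients in this mode. Put $\theta=e^{-\lambda/n}$ and $v=\sum_j\mathbb E|\tilde F_j|^2$.

For $\lambda=0$ take $Z_t=\sum_{i=1}^t\tilde F_i$. Conditioning on the order gives $\mathbb E\sum_t|Z_t|^2\le Cnv$. For $\lambda>0$ take
$$Z_t=\frac1{1-e^{-\lambda}}\sum_{i=0}^{n-1}\theta^i\tilde F_{t-i}.$$
In the same way, $\mathbb E\sum_t|Z_t|^2\le Cv/(1-\theta)$.

Returning to functions of $y$, set
$$W_t=-\sum_{i=1}^t\bar F_i-\Gamma Z_t,\qquad R_t=(I-\Gamma)Z_t .$$
The $W_t$ are Lipschitz and periodic in $t$, and
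$$W_t-W_{t-1}=R_t-F_t. \tag{14}$$
For $\lambda>0$ we have $(1+\lambda)\theta^2/(1-\theta)\le Cn$. Summing over the modes and using (12) and (13), we get
$$\mathbb E\sum_t\|W_t\|_{H^1}^2\le C,\qquad\mathbb E\sum_t\|R_t\|^2\le\mathbb E\sum_t\langle Z_t,R_t\rangle\le CK^{-d}. \tag{15}$$

*Step 4: the test functions.* Let $u=K^{-2}(\alpha W_t)(y(x))$ on $Q_t$.

On the long loop with label $y$, let $w$ enter $Q_t$ with the value $K^{-2}\alpha W_{t-1}$. At each point $x$ of the cell it changes by $-K^{-2}\alpha f(x)J(x)$. At $x_t(y)$ it changes in addition by $K^{-2}\alpha R_t$. By (14) it leaves with the value $K^{-2}\alpha W_t$, so the definition is consistent.

On a short loop put
$$w_2=u(x_t(y)),\qquad w_1=w_2+\tfrac12K^{-2}\big(Z_t(y')-Z_t(y)\big).$$

Let $g=\sum_t1_{Q_t^0}\,R_t(y(\cdot))/J$. This function lies in $\mathcal L^2(\pi)$, because the full pieces are relatively compact. The long loops contribute $g-f$ to $S$, and the short loops contribute $-g$. Hence $S=-f$.

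The three parts of $\mathcal E$ are bounded as follows.

- By (9) and (10), $\|u\|_1^2\le CK^{-d-2}\sum_t\|W_t\|_{H^1}^2$.
- At the points of a long loop in $Q_t$, we have $|w-u|\le K^{-2}\alpha(F_t^++|R_t|)$. The long loops thus contribute at most $CK^{-2}\sum_t(\|F_t^+\|^2+\|R_t\|^2)$.
- For any $v$, we have $\iint\Gamma(y,y')|v(y)-v(y')|^2dy\,dy'=2\langle v,(I-\Gamma)v\rangle$. This is at most $2n^{-1}\|\nabla v\|^2$ when $v\in H^1$. The short loops thus contribute at most $CK^{-2}\sum_t(n^{-1}\|W_t\|_{H^1}^2+\langle Z_t,R_t\rangle)$.

Writing $\mathcal E(f)$ for the total, (12) and (15) give
$$\mathbb E\,\mathcal E(f)\le CK^{-d-2}. \tag{16}$$

*Step 5: choice of the drift.* Remove the long loops whose label is within $\varepsilon$ of the boundary of the cube or, on $\mathbb R^d$, of $y(\infty)$. The remaining measure satisfies the hypothesis of Lemma 2.10 and does not depend on $f$. The removal increases neither $\mathcal E(f)$ nor $\int\ell\,dq$. Now $f+S$ is the restriction of $f-g$ to the points with removed labels, so it tends to zero in $\mathcal L^2(\pi)$ as $\varepsilon\to0$.

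The real unit ball of $\mathcal H$ is precompact for $\|\cdot\|_{-1}$. Let $f^{(1)},\dots,f^{(p)}$ be a $K^{-(d+2)/2}$-net of it. For each outcome of $\Theta$ and of the order, take $\varepsilon$ small and then $N$ large in Lemma 2.10. We obtain a smooth admissible $b$ of compact support with
$$\int|b|\,d\pi<C\int\ell\,dq+1,\qquad\sigma_b^2(f^{(i)})<C\,\mathcal E(f^{(i)})+K^{-d-2}\quad(1\le i\le p).$$
These conditions are open for the supremum norm. Taking the first field which satisfies them in a fixed countable dense family makes the choice measurable.

The map $f\mapsto\sigma_b(f)$ is a seminorm, and $\sigma_b^2(f)\le2\|f\|_{-1}^2$ by Lemma 2.5 with $u=0$. So the bound on the net extends to the whole unit ball. Now (11) and (16) give (6). $\square$

**Remark 4 :** The drifts of Theorem 2.12 are very fast on thin tubes, and only their mean speed is controlled. We do not claim that the order $r_0(c)$ is attained by a deterministic drift, or on surfaces other than the torus.
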